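\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[sort,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\title{Renormalized Pruning Error Bound by Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Renormalized Pruning deletes $M$ of the $N$ terms of a neural network and multiplies the rest by $N/(N-M)$. Rawson proved that its error vanishes as the parameters and features concentrate. We give a two-step proof of this theorem: all terms lie near one vector, and that vector cancels from the error. The proof uses only the triangle inequality and yields smaller constants, with no division by the smallest parameter. Two examples show that neither constant can be lowered.
\end{abstract}

\section{Introduction}

Pruning saves computation by deleting parameters from a trained neural network. Rawson \cite{rawson} proposed to make up for the deleted parameters by rescaling the surviving ones. The main result of that paper, its Theorem 1, bounds the resulting error by the spread of the parameters and features. The original proof, the only earlier one we know, compares every pruned term with every surviving term through the ratio of their parameters. We instead compare all terms with one fixed center. Centering is a classical device in Gr\"uss-type inequalities, see Dragomir \cite{dragomir}. Our contribution is to apply it to the whole terms of the network, which shortens the proof and sharpens the bound. Among related methods, dropout also rescales according to the retained fraction \cite{dropout}, and Srinivas and Babu \cite{srinivas} let a surviving neuron stand in for a similar deleted one. Koyuncu \cite{koyuncu} analyzes a different, norm-preserving rescaling of random weights. Section 2 states the results and compares the proofs, Section 3 gives cases of equality, and Section 4 summarizes. The appendix contains the proofs.

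\section{Method and Theoretic Results}

We keep the setting and notation of \cite{rawson}. A network is a linear combination of features $\phi_1,\dots,\phi_N$ with nonzero parameters $a_1,\dots,a_N$. Signs are placed in the features from the start, so that $a_i>0$. Choose any set $P\subset\{1,\dots,N\}$ of $M<N$ indices to prune. The full, pruned, and renormalized networks are
\[
\Phi=\sum_{i=1}^N a_i\phi_i,\qquad
\Phi_M=\sum_{i\notin P}a_i\phi_i,\qquad
\widehat\Phi_M=\frac{N}{N-M}\,\Phi_M .
\]
The features are values of a random vector $\phi$ with mean $\mu_\phi$ and largest deviation $\Delta_\phi=\max_\phi\|\phi-\mu_\phi\|$. We use only the consequence that $\|\phi_i-\mu_\phi\|\le\Delta_\phi$ for every $i$. In particular, nothing needs to be independent, and $P$ may depend on the network. The norm is the 2-norm in \cite{rawson} and may be any norm here.

\begin{theorem}\label{thm:main}
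Suppose $\|\phi_i\|\le\delta$ and $0<\alpha\le a_i\le\beta$ for every $i$, and put $\xi=\beta-\alpha$. Then
\begin{equation}\label{eq:new}
\|\Phi-\widehat\Phi_M\|\le(\alpha+\beta)\Delta_\phi M+\xi\delta M .
\end{equation}
In particular,
\begin{equation}\label{eq:old}
\|\Phi-\widehat\Phi_M\|\le 2\beta\Delta_\phi M+\xi(\beta+\alpha)\delta M/\alpha ,
\end{equation}
and the error is $O(\Delta_\phi+\xi)$ as $\Delta_\phi+\xi\to0$ with $M$, $\beta$, and $\delta$ bounded.
\end{theorem}

See the appendix for the proof. Inequality \eqref{eq:old} and the rate of convergence together are Theorem 1 of \cite{rawson}.

Like Rawson, we write the error as the sum of the pruned terms minus $M/(N-M)$ times the sum of the surviving terms. The original proof nests the second sum inside the first, inserts $a_i\mu_\phi$, factors out $a_i$, inserts $\phi_j$, and estimates $|1-a_j/a_i|$. It reaches \eqref{eq:old} through a chain of sixteen relations with four uses of the triangle inequality. The present proof has two displayed lines, each with one use of the triangle inequality. It has no double sum and no ratio of parameters. The ratio is the source of the factor $(\beta+\alpha)/\alpha$ in \eqref{eq:old}, which is therefore absent from \eqref{eq:new}.

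Subtracting a center from vectors whose coefficients sum to zero is a form of Sonin's identity. Our second displayed line is a special case of \cite[Theorem 4]{dragomir}, and centering an interval at its midpoint appears in \cite[Corollary 3]{dragomir}. We mention these for credit only, since the appendix assumes neither.

The same center shows what is lost when the rescaling is omitted.

\begin{theorem}\label{thm:standard}
Under the hypotheses of Theorem \ref{thm:main},
\[
\|\Phi-\Phi_M\|\ge\frac M2\Big((\alpha+\beta)\big(\|\mu_\phi\|-\Delta_\phi\big)-\xi\delta\Big).
\]
\end{theorem}

This is also proved in the appendix. For fixed $M\ge1$, $\alpha$, $\delta$, and $\mu_\phi\ne0$, the right side tends to $M\alpha\|\mu_\phi\|>0$ as $\Delta_\phi+\xi\to0$. So standard pruning fails to converge in the same limit in which Renormalized Pruning converges. This by-product is not needed for Theorem \ref{thm:main}. It differs from the lower bound in \cite[Theorem 2]{rawson}, which concerns features uniform on a sphere and which we do not revisit.

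\section{Extremal Examples}

We check \eqref{eq:new} on two networks whose errors can be computed exactly. Fix $1\le M<N$, a set $P$ of size $M$, numbers $0<\alpha<\beta$ and $\delta>0$, and a unit vector $u$.

First, let $\phi=\delta u$ be constant, so that $\Delta_\phi=0$. Take $a_i=\alpha$ on $P$ and $a_i=\beta$ elsewhere. Then $\Phi-\widehat\Phi_M=M(\alpha-\beta)\delta u$ has norm $\xi\delta M$, and \eqref{eq:new} is an equality. The bound \eqref{eq:old} is larger by the factor $1+\beta/\alpha$, which can be arbitrarily large.

Second, let $\phi=\pm\delta u$ with equal probability, so that $\mu_\phi=0$ and $\Delta_\phi=\delta$. Take all $a_i=\beta$, and consider the outcome $\phi_i=\delta u$ on $P$ and $\phi_i=-\delta u$ elsewhere. Then $\Phi-\widehat\Phi_M=2M\beta\delta u$. Since $(\alpha+\beta)+\xi=2\beta$, we again have equality in \eqref{eq:new}.

Now suppose $(A\Delta_\phi+B\delta)M$ is a valid error bound, where $A$ and $B$ depend only on $\alpha,\beta,M,N$. The examples force $B\ge\xi$ and $A+B\ge2\beta$. Whenever $\Delta_\phi\le\delta$, it follows that
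\[
A\Delta_\phi+B\delta=(A+B)\Delta_\phi+B(\delta-\Delta_\phi)\ge(\alpha+\beta)\Delta_\phi+\xi\delta .
\]
Thus \eqref{eq:new} is the best bound of this form throughout the range $\Delta_\phi\le\delta$.

\section{Conclusion}

The factor $N/(N-M)$ reproduces a network exactly when all its terms are equal. Hence only the deviations of the terms from a common center enter the error, and their coefficients have total absolute value $2M$. This observation proves Rawson's theorem in full, in any norm and with smaller constants. Without the rescaling, $M$ copies of the center remain in the error.

\appendix

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $m=(\alpha+\beta)/2$ and write $a_i\phi_i=m\mu_\phi+e_i$. Since $|a_i-m|\le\xi/2$,
\[
\|e_i\|=\|m(\phi_i-\mu_\phi)+(a_i-m)\phi_i\|\le m\Delta_\phi+\xi\delta/2=:r .
\]
The center $m\mu_\phi$ contributes $Nm\mu_\phi$ to both $\Phi$ and $\widehat\Phi_M$, so it cancels:
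\[
\|\Phi-\widehat\Phi_M\|=\Big\|\sum_{i\in P}e_i-\frac{M}{N-M}\sum_{i\notin P}e_i\Big\|\le Mr+Mr .
\]
This is \eqref{eq:new}. It implies \eqref{eq:old} because $\alpha\le\alpha+\beta\le2\beta$, and it implies the rate because $2Mr\le M\max\{2\beta,\delta\}(\Delta_\phi+\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:standard}]
With $m$, $e_i$, and $r$ as above,
\[
\|\Phi-\Phi_M\|=\Big\|Mm\mu_\phi+\sum_{i\in P}e_i\Big\|\ge Mm\|\mu_\phi\|-Mr .
\]
Substituting the values of $m$ and $r$ gives the claim.
\end{proof}

\end{document}
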